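# Exact Quantile Regression with Polylogarithmically Many Linear Systems, Beyond Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile regression is a linear program, and path-following methods reduce it to a sequence of weighted least-squares problems. Few such problems are needed in practice, but the known bounds on their number grow polynomially with the problem size, even on random inputs. We show that a continuation algorithm finds an exact minimizer with $\mathrm{polylog}(n)$ linear systems, given $n\ge 3d$ independent samples with $d$ features. The samples may come from any distribution with sub-Gaussian features, perturbed by Gaussian noise of arbitrarily small constant variance. The features may be dependent, and the response may be heavy-tailed and related to them in any way. The proof rests on an exact leave-one-out identity that remains valid at every level of smoothing.

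## Introduction

Quantile regression, which includes least absolute deviations, minimizes an empirical risk with a piecewise linear loss. Interior-point methods are standard solvers for it (Portnoy and Koenker 1997). Each iteration solves a weighted least-squares problem, so the number of iterations governs the parallel running time. In the worst case, accuracy $\epsilon$ is reached in $O(\sqrt n\log(n/\epsilon))$ iterations (Renegar 1988), or in $\tilde O(\sqrt d\log(1/\epsilon))$ iterations with a weighted barrier (Lee and Sidford 2014). Observed iteration counts grow far more slowly. Explaining this gap is a long-standing problem.

Mizuno, Todd, and Ye (1993) anticipated polylogarithmic counts under the heuristic that the relevant subspace is random afresh at each iteration. Rigorous average-case and smoothed analyses remove the dependence on bit length, but keep a factor of at least $\sqrt n$ (Ye 1994; Anstreicher et al. 1999; Spielman and Teng 2003). Spielman and Teng point out this remaining factor and conjecture that their smoothed bound can be improved. For quantile regression with fixed $d$, the probabilistic estimate of Portnoy and Koenker (1997) also contains a power of $n$.

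The input model is a second difficulty. Average-case analyses usually rely on Gaussian or otherwise symmetric matrices, while learning problems have dependent features and responses that depend on those features. Xiong (2025) asks for analyses beyond the Gaussian case, and proves a polynomial bound for a first-order method on matrices with i.i.d. sub-Gaussian entries.

One can instead smooth the loss and reduce the smoothing in stages (Madsen and Nielsen 1993; Becker, Bobin, and Candès 2011). Zheng, Zhang, and Kwok (2016) analyze such a continuation scheme, with a geometric schedule, warm starts and a linearly convergent inner solver. Its cost is polynomial in $1/\epsilon$, so it does not give exact solutions cheaply.

This paper uses the same stage structure, with a barrier smoothing and a least-squares preconditioner. We prove that polylogarithmically many linear systems suffice for the exact solution, for every sub-Gaussian feature distribution that has been smoothed at a constant level. No rotation invariance, sign symmetry, independence among features or linear model is assumed.

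**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $A_S$ consists of the rows of $A$ indexed by $S$, and $L=\log n$. Scalar functions act coordinatewise on vectors. Positive constants $c,C$ may change from line to line, and depend only on the quantile level $\theta$ and the noise level $\sigma$. We assume that $n$ exceeds such a constant.

## Related Work

For $\theta\in(0,1)$, the quantile loss is $\ell(t)=\max_{u\in[\theta-1,\theta]}ut$. Nesterov (2005) smooths such a function by subtracting $\gamma\omega(u)$ inside the maximum, where $\omega$ is strongly convex. A quadratic $\omega$ gives the Huber loss. We use a barrier, which is easiest to describe through the derivative of the smoothed loss. Put

$$
\theta_0=\min(\theta,1-\theta),\qquad |t|_\theta=\max\Big(\frac t\theta,\frac{-t}{1-\theta}\Big),\qquad
\psi_\gamma(t)=\frac{t}{\gamma+|t|_\theta},\qquad h_\gamma(t)=\int_0^t\psi_\gamma .
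$$

This is an asymmetric form of the loss of Fair (1974). With $s=\gamma+|t|_\theta$, direct computation gives

$$
\psi_\gamma'(t)=\frac{\gamma}{s^2},\qquad \gamma\,\partial_\gamma\psi_\gamma(t)=-\frac{\gamma t}{s^2},\qquad \frac{\ell(t)}2-\gamma\le h_\gamma(t)\le \ell(t). \tag{1}
$$

Moreover, $\psi_\gamma(t)$ lies in $(\theta-1,\theta)$, at distance at least $\theta_0\gamma/s$ from both endpoints. For $t\ne0$ it is within $\gamma/s$ of $\ell'(t)$.

Our analysis draws on three existing tools: the Kac–Rice change of variables (Azaïs and Wschebor 2009), volume sampling (Deshpande et al. 2006; Dereziński and Warmuth 2017), and leave-one-out analysis of robust regression (El Karoui et al. 2013). The last is normally used for a fixed loss, and compares two nearby minimizers. Here the smoothing scale falls far below the effect of deleting one sample, so a different comparison is needed. We finish by guessing and verifying a basis, as in Spielman and Teng (2003).

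## Quantile Regression with Continuation

Let $A\in\mathbb R^{n\times d}$ have rows $a_i^T$, and let $r_i(x)=y_i-a_i^Tx$. The problem is

$$
\min_{x\in\mathbb R^d}\ \sum_{i=1}^n\ell(r_i(x)). \tag{2}
$$

**Assumption 1.** We have $n\ge3d$ and $(a_i,y_i)=(\bar a_i,\bar y_i)+\sigma g_i$, where $\sigma\in(0,1]$ is fixed. The pairs $(\bar a_i,\bar y_i)$ and the vectors $g_i\sim N(0,I_{d+1})$ are mutually independent. For every $i$ and every unit vector $z$,
$$\mathbb E\exp\big((\bar a_i^Tz)^2\big)\le2,\qquad \mathbb E\log(1+|\bar y_i|)\le1.$$

The samples need not be centered or identically distributed. After scaling by a constant, $\bar a_i$ may be a vector of random signs, or any centered $O(1)$-Lipschitz function of a Gaussian vector. The response may have Cauchy tails. The algorithm is invariant under invertible linear maps of the features, so the assumption need only hold in some basis.

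Let $x_\gamma$ minimize $f_\gamma(x)=\sum_ih_\gamma(r_i(x))$. It is unique, since $A$ has full rank almost surely. When $\gamma$ is understood, write
$$r_i=r_i(x_\gamma),\qquad s_i=\gamma+|r_i|_\theta,\qquad u_i=r_i/s_i.$$
Then $|u_i|<1$ and $A^Tu=0$. Let $P$ be the orthogonal projection onto the range of $\mathrm{diag}(1/s_i)A$. Differentiating $A^Tu=0$ and using (1) gives

$$
\frac1{s_i}\frac{dr_i}{d\log\gamma}=(Pu)_i . \tag{3}
$$

We call $\Lambda(\gamma)=1+\|Pu\|_\infty$ the *speed* of the path. It never exceeds $1+\sqrt n$. A point $x$ is *$\gamma$-centered* if $|r_i(x)-r_i|\le\theta_0s_i/100$ for all $i$.

**Algorithm 1: Continuation for quantile regression.** The input $T$ is the number of inner iterations.

1. Set $x=0$. Repeat $T$ times: $x\leftarrow x+(A^TA)^{-1}A^T\psi_1(y-Ax)$.
2. For $k=1,2,\dots$:
   - Set $x\leftarrow\mathrm{Advance}(x,e^{1-k},e^{-k})$.
   - Let $B$ index the $d$ smallest values of $|r_i(x)|_\theta$, and put $x^B=A_B^{-1}y_B$.
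   - Choose $v_i\in\partial\ell(r_i(x^B))$ for $i\notin B$, and solve $A^Tv=0$ for $v_B$.
   - If $v_B\in[\theta-1,\theta]^d$, return $x^B$.

**Procedure $\mathrm{Advance}(x,\gamma,\gamma')$.**

1. Put $\hat s_i=\gamma'+|r_i(x)|_\theta$ and $\hat D=\mathrm{diag}(1/\hat s_i)$. Let $\hat\psi_i$ equal $\psi_{\gamma'}$ on $I_i=\{t:|t-r_i(x)|\le\theta_0\hat s_i/2\}$, extended continuously with slope $\gamma'/\hat s_i^2$.
2. Set $x'=x$. Repeat $T$ times: $x'\leftarrow x'+(4\gamma'A^T\hat D^2A)^{-1}A^T\hat\psi(y-Ax')$.
3. If $|r_i(x')-r_i(x)|\le\theta_0\hat s_i/4$ for all $i$, accept and return $x'$.
4. Otherwise put $\gamma''=\sqrt{\gamma\gamma'}$ and return $\mathrm{Advance}(\mathrm{Advance}(x,\gamma,\gamma''),\gamma'',\gamma')$.

The vector $v$ certifies that any output of Algorithm 1 minimizes (2). We call steps 1–3 of Advance a *stage*. The first lemma is deterministic, and bounds the number of stages by the speed.

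**Lemma 1.** Let $T\ge CL$, and let $x$ be $\gamma$-centered. Then $\mathrm{Advance}(x,\gamma,\gamma/e)$ returns a $(\gamma/e)$-centered point after at most $CL\int_{\log\gamma-1}^{\log\gamma}\Lambda(e^t)\,dt$ stages.

The second lemma collects coarse properties of the data. Let $G$ have rows $g_i^T$.

**Lemma 2.** There are a constant $c_0>0$ and an event $\mathcal E$ of probability at least $1-Ce^{-cn}$ on which $\|A\|,\|G\|\le C\sqrt n$ and the following hold. For every $\gamma\in(0,1]$ and every $x$ with $f_\gamma(x)\le f_\gamma(0)$:

- (a) $\|x\|\le C$;
- (b) at least $n/2$ indices satisfy $|r_i(x)|\ge c_0$;
- (c) $\sum_{l\ne i}a_la_l^T/(\gamma+|r_l(x)|_\theta)^2\succeq cnI$ for every $i$.

**Theorem 1.** Suppose that Assumption 1 holds, and let $T=\lceil CL\rceil$ with $C$ large enough. Let $N$ be the number of $d\times d$ linear systems that Algorithm 1 solves before returning an exact minimizer of (2). Then
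$$\mathbb E[N\,1_{\mathcal E}]\le C\log^{40}n.$$
In particular, $N\le\log^{41}n$ with probability $1-O(1/\log n)$.

We have not optimized the exponent. Linear systems can be solved in depth $O(\log^2n)$ (Csanky 1976). Hence, with probability $1-o(1)$, problem (2) is solved exactly in polylogarithmic depth and polynomial work, in real arithmetic with comparisons. General linear programming is P-complete (Dobkin, Lipton, and Reiss 1979). Table 1 compares the bounds.

*Table 1: Number of linear systems needed by path-following methods.*

| Analysis | Input | Output | Linear systems |
|---|---|---|---|
| Renegar (1988) | worst case | $\epsilon$-accurate | $O(\sqrt n\log(n/\epsilon))$ |
| Lee and Sidford (2014) | worst case | $\epsilon$-accurate | $\tilde O(\sqrt d\log(1/\epsilon))$ |
| Ye (1994) | Gaussian LP | exact | $O(\sqrt n\log n)$ |
| Spielman and Teng (2003) | perturbed LP | exact | $O(\sqrt n\log(n/\sigma))$ |
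| Theorem 1 | Assumption 1 | exact | $\mathrm{polylog}(n)$ |

The main step is a bound on the speed.

**Theorem 2.** For every $\gamma\in(0,1]$, $\ \mathbb E[\Lambda(\gamma)1_{\mathcal E}]\le CL^{37}$.

The rest of this section states the ingredients. All proofs are in the appendix.

### Leaving One Sample Out

Fix $\gamma\in(0,1]$ and write $x=x_\gamma$. For the analysis only, draw a set $S$ of $d$ indices given the data, with probability proportional to $\det(A_S)^2\prod_{i\in S}s_i^{-2}$. The Cauchy–Binet formula and the matrix determinant lemma give

$$\Pr(i\in S\mid\text{data})=P_{ii}. \tag{4}$$

To remove sample $i$, we keep $x$ and the other residuals fixed, and move some of the other *feature vectors* to restore optimality. Let $F=\{l\notin S\cup\{i\}:|r_l|\ge c_0\}$. For $l\neq i$, define

$$
\tilde a_l=a_l+\frac{u_lu_i}{\|u_F\|^2}\,a_i\quad(l\in F),\qquad \tilde a_l=a_l\quad(l\notin F). \tag{5}
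$$

If $F$ is nonempty, then $\sum_{l\ne i}u_l\tilde a_l=0$. The moved samples have large residuals, so they contribute little curvature. Let $\mathcal F_i$ be the $\sigma$-field generated by $x$, $S$ and $(\bar a_l,\bar y_l,r_l,\tilde a_l)_{l\ne i}$. Let $p_i$ be the unconditional law of $a_i$.

**Proposition 1.** There is an event $\mathcal G_i\in\mathcal F_i$, containing $\mathcal E$, on which the following hold.

- (a) For every $\mathcal F_i$-measurable set $D\subseteq\mathbb R^d$, $\ \Pr(a_i\in D\mid\mathcal F_i)\le C\,p_i(D)^{1/2}$.
- (b) If $i\notin S$, then $\Pr(s_i\le s\mid\mathcal F_i)\le Cs$ for all $s>0$, and $\Pr(s_i\le2s\mid\mathcal F_i)\ge cs$ for $s\in[\gamma,1]$.
- (c) If $i\in S$, then $\Pr(s_i\ge s\mid\mathcal F_i)\le C\gamma/s$ for all $s>0$, and $\Pr(s_i\ge s\mid\mathcal F_i)\ge c\gamma/s$ for $s\in[\gamma,1]$.

The constants do not depend on $\gamma$. The numbers of samples described by (b) and (c) balance at the scale $s_*$ below. Put

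$$s_*=\max\big(\gamma,\sqrt{\gamma d/n}\big),\qquad m=ns_*,\qquad w_i=s_*/s_i .$$

Informally, $m$ counts the *undecided* samples, for which it is not yet clear whether the final solution will interpolate them.

### Many Undecided Samples

Below, "w.h.p." means with probability $1-O(n^{-2})$.

**Lemma 3.** Let $m\ge L^3$. For each fixed $K>0$, w.h.p.,

$$
\#\{i\notin S:w_i\ge K\}\le C(m/K+L),\qquad \#\{i\in S:w_i\le K\}\le C(mK+L). \tag{6}
$$

Also, w.h.p.,

$$
\sum_i\min(w_i,1/w_i)\le CmL,\qquad \#\{i\notin S:w_i\ge\tfrac12\}\ge cm, \tag{7}
$$

and, if $s_*>\gamma$, then $\#\{i\in S:w_i\le1\}\ge cm$.

Define
$$H=\sum_lw_l^2a_la_l^T,\qquad H_i=H-w_i^2a_ia_i^T,\qquad t_i=a_i^TH_i^{-1}a_i,\qquad q_i=\frac1{1+w_i^2t_i}=1-P_{ii}.$$

**Proposition 2.** Let $m\ge L^3$. W.h.p., for all $i$,
$$H_i\succeq mL^{-11}I,\qquad t_i\le CL^{10},\qquad w_i^2q_i\le CL^2 .$$

The curvature is thus at least $m$, up to logarithms. By (7), the total force that moves the minimizer is of the same order, and this bounds the speed.

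**Proposition 3.** If $m\ge L^{36}$, then $\Lambda(\gamma)\le CL^{37}$ w.h.p.

### Few Undecided Samples

When $m$ is small, a first-moment bound suffices.

**Proposition 4.** For every $\gamma\in(0,1]$, $\ \mathbb E[\Lambda(\gamma)1_{\mathcal E}]\le2+Cm\log(e/\gamma)$.

Once no sample is undecided, the optimal basis can be read off.

**Lemma 4.** The probability that $\mathcal E$ holds and the test in Algorithm 1 fails at some $\gamma$-centered point is at most $Cn\gamma^{1/10}$.

## Conclusion

Continuation solves quantile regression exactly with polylogarithmically many linear systems, for every smoothed sub-Gaussian feature distribution and every $n\ge3d$. For this class of learning problems, the polynomial factor in the known iteration bounds is unnecessary.

The result is asymptotic and concerns a fixed noise level. Our constants are exponential in a power of $1/\sigma$, and every feature, including a constant one, is perturbed. The conjecture of Spielman and Teng for worst-case data with inverse-polynomial noise is not settled here.

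## Appendix: Proofs

### Proof of Lemma 1

Consider a stage in which $x$ is $\gamma$-centered and $\gamma'\in[\gamma/e,\gamma]$. The function $|\cdot|_\theta$ is $1/\theta_0$-Lipschitz. By (1), all slopes of $\hat\psi_i$ therefore lie in $[4/9,4]\cdot\gamma'/\hat s_i^2$. The inner iteration contracts by a factor $8/9$, in the norm $\|\hat DA\,\cdot\|$, toward the unique zero $\hat x$ of $A^T\hat\psi(y-A\,\cdot)$.

Since $A^Tu=0$, the first step has length at most
$$(4\gamma')^{-1}\big\|\hat D^{-1}\big(\psi_{\gamma'}(r(x))-u\big)\big\|.$$
Centering and (1) give $|\psi_{\gamma'}(r_i(x))-u_i|\le C\gamma/\hat s_i$, so this length is at most $C\sqrt n$. After $T\ge CL$ steps, $\|\hat DA(x'-\hat x)\|\le\theta_0/400$.

If the stage accepts, then $r_i(\hat x)\in I_i$ for all $i$. Hence $\hat x=x_{\gamma'}$ and $\gamma'+|r_i(\hat x)|_\theta\ge\hat s_i/2$. So $x'$ is $\gamma'$-centered.

Now suppose that $\int_{\log\gamma'}^{\log\gamma}\Lambda(e^t)dt\le c$ for a small enough $c$. By (3), $|d\log s_i/d\log\gamma|\le\Lambda/\theta_0$, and so $|r_i(x_{\gamma'})-r_i|\le2cs_i$. Also $\gamma'\ge e^{-c}\gamma$, which gives $\hat s_i\ge0.9s_i$. Thus $|r_i(x_{\gamma'})-r_i(x)|\le\theta_0\hat s_i/8$. It follows that $\hat x=x_{\gamma'}$ and that the stage accepts.

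As $\Lambda\le1+\sqrt n$, the recursion has depth at most $CL$. The rejected intervals at each depth have disjoint interiors, and the integral of $\Lambda$ over each exceeds $c$. Every rejection creates two further stages. Since $\Lambda\ge1$, the bound follows. ∎

### Proof of Lemma 2

For a unit vector $z$, independence gives $\mathbb E\exp(\|Az\|^2/C)\le2^n$. A net argument then gives $\|A\|\le C\sqrt n$ with probability $1-e^{-n}$. The same holds for $G$.

Fix a unit vector $z$ and a number $b>0$. Because of the Gaussian noise, $\Pr(|a_i^Tz|\le2b)\le Cb$. The probability that this happens for at least $0.45n$ indices is at most $2^n(Cb)^{0.45n}$. When $\|A\|\le C\sqrt n$, moving $z$ by $b/C$ changes at most $0.05n$ of the values $a_i^Tz$ by more than $b$. A net of this mesh has at most $(C/b)^d$ points, and $d\le n/3$. For a small constant $b$, with probability $1-Ce^{-n}$,

$$\text{every unit vector }z\text{ has }|a_i^Tz|\ge b\text{ for at least }n/2\text{ indices.} \tag{8}$$

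Let $\varepsilon\le1/10$ be a small constant. By the inequalities of Markov and Hoeffding, there is a constant $R\ge1$ such that, with probability $1-e^{-cn}$, the set $O=\{i:|y_i|>R\}$ has at most $\varepsilon n$ elements. Use the 1-Lipschitz property of $h_\gamma$ on $O$, and (1) outside $O$. This gives

$$
f_\gamma(x)-f_\gamma(0)\ge\frac{\theta_0}2\|Ax\|_1-2\sum_{i\in O}|a_i^Tx|-3Rn\ge n\|x\|\Big(\frac{\theta_0b}4-C\sqrt\varepsilon\Big)-3Rn .
$$

For small $\varepsilon$, this proves (a).

For (b), repeat the proof of (8) with $r_i(x)$ in place of $a_i^Tz$, using a net of the ball in (a).

For (c), note that $\|Ax\|\le C\sqrt n$ and $|O|\le n/10$. Hence at least $0.8n$ indices satisfy $\gamma+|r_l(x)|_\theta\le C$. For any unit $z$, at least $n/4$ of these differ from $i$ and satisfy the inequality in (8). ∎

### The Joint Law

Let $\phi$ denote the centered Gaussian density with covariance $\sigma^2I$ in the appropriate dimension. Let $\bar p_l$ be the law of $(\bar a_l,\bar y_l)$. The joint law of the unperturbed samples and $(x,S,r,A)$ is

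$$
\det(A_S)^2\prod_{l\in S}\psi_\gamma'(r_l)\ \prod_{l=1}^n\Big[\phi(a_l-\bar a_l)\,\phi(r_l+a_l^Tx-\bar y_l)\,d\bar p_l\Big]\ \delta(A^Tu)\,dA\,dr\,dx. \tag{9}
$$

Here $u=\psi_\gamma(r)$. The symbol $\delta(A^Tu)\,dA$ denotes the measure $|u_j|^{-d}\prod_{l\ne j}da_l$ on $\{A:A^Tu=0\}$, for any $j$ with $u_j\ne0$. This measure is $\|u\|^{-d}$ times Lebesgue measure on that subspace, so it does not depend on $j$.

To verify (9), note first that $u_j\neq0$ almost surely. Indeed, if $u_j=0$, then $x_\gamma$ is also the minimizer without sample $j$, and this determines $y_j$ from the remaining data.

Now let $\Phi=A^T\psi_\gamma(y-Ax)$ on the space of triples $(A,y,x)$. Both $(A,y,\Phi)$ and $((a_l)_{l\ne j},r,x,\Phi)$ are $C^1$ coordinate systems wherever $A$ has full rank and $u_j\ne0$. Their absolute Jacobians are $\det(A^T\mathrm{diag}(\psi'_\gamma(r))A)$ and $|u_j|^d$. Each $(A,y)$ has exactly one $x$ with $\Phi=0$. On $\{\Phi=0\}$, therefore,
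$$dA\,dy=\det\big(A^T\mathrm{diag}(\psi_\gamma'(r))A\big)\,\delta(A^Tu)\,dA\,dr\,dx.$$
Expand the determinant by Cauchy–Binet. Drawing $S$ selects one term of the expansion, which gives (9).

As a function of $a_l$, the $l$th bracket in (9) is proportional to the $N(\mu_l,\Sigma)$ density, where

$$
\Sigma=\sigma^2(I+xx^T)^{-1},\qquad \mu_l=\bar a_l-\frac{r_l-\bar y_l+\bar a_l^Tx}{1+\|x\|^2}\,x .
$$

The vector $a_l-\mu_l$ is the image of $\sigma g_l$ under a linear contraction that is the same for all $l$. On $\mathcal E$, the matrix with these rows thus has norm at most $C\sqrt n$.

### Proof of Proposition 1

The set $F$ is determined by $S$ and $(r_l)_{l\ne i}$. Suppose that it is nonempty. The substitution (5) has Jacobian one, and turns the constraint into $\sum_{l\ne i}u_l\tilde a_l=0$. This constraint does not involve sample $i$, and neither does its measure, as one sees by taking $j\in F$ above. The rows in $S$ are not moved.

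Expand the Gaussian factors of (9) indexed by $F$. This shows that, given $\mathcal F_i$, sample $i$ has its original law reweighted by

$$
W=\exp\Big(u_i\lambda^Ta_i-\frac{u_i^2\,a_i^T\Sigma^{-1}a_i}{2\|u_F\|^2}\Big)\times
\begin{cases}1,&i\notin S,\\ (\nu^Ta_i)^2\,\psi'_\gamma(r_i),&i\in S.\end{cases}
$$

Here $r_i=y_i-a_i^Tx$ and $u_i=\psi_\gamma(r_i)$. The vector $\nu$ is a unit normal to the rows in $S\setminus\{i\}$, and
$$\lambda=\|u_F\|^{-2}\,\Sigma^{-1}\sum_{l\in F}u_l(\tilde a_l-\mu_l).$$
Both vectors are $\mathcal F_i$-measurable. If $i\notin S$, let $\nu$ be any fixed unit vector.

Define $\mathcal G_i=\{\|x\|\le C,\ |F|\ge n/7,\ \|\lambda\|\le C\}$. On $\mathcal E$ we have $|F|\ge n/2-d-1\ge n/7$. Since $|u_l|\ge c$ on $F$, it follows that $\|u_F\|^2\ge cn$. The sum defining $\lambda$ equals $\sum_{l\in F}u_l(a_l-\mu_l)+u_ia_i$, which has norm at most $Cn$. So $\mathcal E\subseteq\mathcal G_i$.

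Work on $\mathcal G_i$. Under the original law, given $(\bar a_i,\bar y_i,a_i)$, the residual $r_i$ is $N(\bar y_i-a_i^Tx,\sigma^2)$. Its density is at most $C$. With original probability at least $1/2$,
$$|\lambda^Ta_i|,\ |a_i^Tx|,\ |\bar y_i|\le C,\qquad \|a_i\|^2\le Cn,\qquad |\nu^Ta_i|\ge c.$$
In that case the density of $r_i$ is at least $c$ on $[0,2]$, and the exponential factor in $W$ is at least $c$. As $\int_0^2\psi_\gamma'\ge c$, the normalizing constant $\mathbb EW$ is at least $c$.

Since $\int_{\mathbb R}\psi_\gamma'=1$, averaging $W$ over $r_i$ gives at most $Ce^{|\lambda^Ta_i|}(1+(\nu^Ta_i)^2)$. This function has second moment at most $C$ under $p_i$. Thus $\mathbb EW\le C$, and Cauchy–Schwarz gives (a).

The same estimates bound the conditional density of $r_i$. If $i\notin S$, it is at most $C$ everywhere and at least $c$ on $[0,2]$. If $i\in S$, both bounds hold with the extra factor $\psi'_\gamma$. Integration gives (b) and (c). For (c), with $s\ge\gamma$, the integral of $\psi_\gamma'$ over $\{\gamma+|t|_\theta\ge s\}$ is $\gamma/s$. Over $\{t\ge0:s\le\gamma+|t|_\theta\le2s\}$ it is $\theta\gamma/(2s)$. ∎

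### Three Consequences

Each elementary high-probability estimate below can be arranged to fail with probability $O(n^{-5})$. We use $O(n^2)$ of them, so union bounds are left implicit.

**Quadratic forms.** Let $X\succeq0$ be nonzero and $\mathcal F_i$-measurable. Jensen's inequality in the eigenbasis of $X$ gives $\int\exp(a^TXa/(C\operatorname{tr}X))\,dp_i(a)\le2$. By Proposition 1(a), w.h.p.,

$$a_i^TXa_i\le CL\operatorname{tr}X. \tag{10}$$

**The effect of (5).** Let $M$ and $\tilde M$ have rows $w_la_l^T$ and $w_l\tilde a_l^T$, for $l\ne i$. Put
$$\tilde H_i=\tilde M^T\tilde M,\qquad z_i=M^+u_{-i},\qquad\tilde z_i=\tilde M^+u_{-i},$$
where $^+$ denotes the pseudoinverse. Then $H_i=M^TM$, and $\tilde H_i$ and $\tilde z_i$ are $\mathcal F_i$-measurable.

On $F$ we have $w_l\le s_*/c_0$. On $\mathcal E$, therefore, $\|\tilde M-M\|\le Cs_*\|a_i\|/\|u_F\|\le Cs_*$. Lemma 2(c) gives $H_i\succeq cs_*^2nI$. So $\tilde MH_i^{-1/2}$ is within $C/\sqrt n$ of $MH_i^{-1/2}$, which has orthonormal columns. The Gram matrices of these two matrices, the inverses of the Gram matrices, and the pseudoinverses then differ by at most $C/\sqrt n$. Since $\|u\|\le\sqrt n$, on $\mathcal E$ we obtain

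$$
\big\|H_i^{1/2}\tilde H_i^{-1}H_i^{1/2}-I\big\|\le C/\sqrt n,\qquad \big\|H_i^{1/2}(\tilde z_i-z_i)\big\|\le C. \tag{11}
$$

**Gaussian blocks.** Condition on the unperturbed samples and on $(x,S,r)$. Suppose that $\|x\|\le C$ and that at least $n/2$ residuals satisfy $|r_l|\ge c_0$. Both conditions hold on $\mathcal E$.

By (9), $A$ is Gaussian with covariance $(I-uu^T/\|u\|^2)\otimes\Sigma$, reweighted by $\det(A_S)^2$. Fix $J\subseteq S^c$ with $|J|\le n/12$. At least $n/12$ indices outside $S\cup J$ have $|u_l|\ge c$. Before reweighting, the covariance of $A_{S\cup J}$ is therefore at least $\kappa^2I$ for a constant $\kappa>0$. We can thus write $A_{S\cup J}=\Xi+\kappa\Gamma$, with $\Gamma$ standard Gaussian and independent of $\Xi$. After reweighting,

$$\Gamma_J\text{ is still standard Gaussian and independent of }(\Xi,A_S). \tag{12}$$

For $U\subseteq S$, let $V(U)=\det(A_UA_U^T)$. Adding a row multiplies $V$ by the squared distance from that row to the span of the previous rows. Before reweighting, the conditional mean of this squared distance is at least $\kappa^2$ times the codimension of the span. Hence, for $I\subseteq S$ with $|I|=k$, the unweighted expectation $\mathbb E_0$ satisfies $\mathbb E_0V(S)\ge\kappa^{2k}k!\,\mathbb E_0V(S\setminus I)$. By Jacobi's identity for complementary minors, the reweighted law satisfies

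$$
\mathbb E\det\big[(A_SA_S^T)^{-1}\big]_{I,I}=\frac{\mathbb E_0V(S\setminus I)}{\mathbb E_0V(S)}\le\frac1{\kappa^{2k}k!}. \tag{13}
$$

### Proof of Lemma 3

Each count is a sum of indicators $X_i$, where $X_i$ is a function of $(S,r_i)$. Reveal $S$ and then the indicators in order, and let $\pi_i=\Pr(X_i=1\mid S,X_{<i})$. The processes
$$\exp\sum_{i\le k}(X_i-2\pi_i)\qquad\text{and}\qquad\exp\sum_{i\le k}(\pi_i/2-X_i)$$
are supermartingales. Thus, w.h.p.,
$$\tfrac12\sum_i\pi_i-CL\le\sum_iX_i\le2\sum_i\pi_i+CL.$$

The variables $(S,X_{<i})$ are $\mathcal F_i$-measurable. By Markov's inequality, w.h.p. $\Pr(\mathcal G_i^c\mid S,X_{<i})\le1/n$ for all $i$. The upper bounds in Proposition 1 therefore pass to $\pi_i$ with an additive loss of $1/n$. The lower bounds pass with the loss of a factor two.

Apply these bounds with $s=s_*/K$ and with $s=s_*$. We have $d\gamma\le ns_*^2$, with equality when $s_*>\gamma$, and all the counting claims follow.

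Finally, apply (6) to dyadic values of $K$. The indices with $w_i\in[K,2K)$ contribute at most
$$C(m/K+mK+L)\min(2K,1/K)\le Cm$$
to the sum in (7). There are $O(L)$ such classes meeting $[1/n,n]$. All other indices contribute at most $1$ in total. ∎

### Proof of Proposition 2

Fix $i$, and put
$$\rho=mL^{-11},\qquad Z=\rho I+\sum_{l\in S\setminus\{i\}}w_l^2a_la_l^T .$$

*Step 1: the trace of $Z^{-1}$.* For $l\in S$, let $\hat w_l=\max(w_l,L^{-2})$. Put $\hat H=\sum_{l\in S}\hat w_l^2a_la_l^T$ and $Y=\sum_{l\in S}\hat w_l^{-2}$. By (6), at most $Cm/L^2$ weights have been changed. Each unchanged weight satisfies $w_l^{-2}\le L^6\min(w_l,1/w_l)$. So (7) gives $Y\le CmL^7$.

These facts depend only on $(S,r)$, so we may condition as in (13). Expansion in principal minors gives

$$
\mathbb E\det(I+\rho\hat H^{-1})\le\sum_{k\ge0}\frac{(\rho Y/\kappa^2)^k}{(k!)^2}\le e^{2\sqrt{\rho Y}/\kappa}\le e^{Cm/L^2}.
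$$

By Markov's inequality and $t/(1+t)\le\log(1+t)$, w.h.p. $\rho\operatorname{tr}(\hat H+\rho I)^{-1}\le Cm/L^2$. The matrix $\rho Z^{-1}-\rho(\hat H+\rho I)^{-1}$ has norm at most $1$ and rank at most $Cm/L^2$. Therefore

$$\operatorname{tr}Z^{-1}\le CL^9. \tag{14}$$

*Step 2: the smallest eigenvalue.* By (7), we can choose, as a function of $(S,r)$, a set $J\subseteq S^c\setminus\{i\}$ with $cm\le|J|\le n/12$ and $w_j\ge1/2$ on $J$. Put
$$Z'=Z+\tfrac14A_J^TA_J\preceq H_i+\rho I.$$
For $j\notin S$, the matrix $Z$ is $\mathcal F_j$-measurable. So (10), (14) and Hadamard's inequality give, w.h.p.,
$$\frac{\det Z'}{\det Z}\le\prod_{j\in J}\big(1+\tfrac14a_j^TZ^{-1}a_j\big)\le(CL^{10})^{|J|}.$$

For $R>0$, let $p$ be the probability, given $Z'$, that an $N(0,Z'^{-1})$ vector has squared norm at least $R$. Comparing Gaussian densities,
$$
p\,\sqrt{\frac{\det Z}{\det Z'}}=\mathbb E_{\zeta\sim N(0,Z^{-1})}\Big[1_{\{\|\zeta\|^2\ge R\}}\,e^{-\|A_J\zeta\|^2/8}\Big].
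$$
For a standard normal $g$ and any real $\alpha,\beta$, we have $\mathbb Ee^{-(\alpha+\beta g)^2/8}\le(1+\beta^2/4)^{-1/2}$. By (12), the right side therefore has mean at most $(1+\kappa^2R/4)^{-|J|/2}$.

Take $R=C'L^{10}$ with $C'$ large. Markov's inequality and the determinant bound give $p\le e^{-|J|}$ w.h.p. On the other hand, the coordinate along the lowest eigenvector of $Z'$ shows that $p\ge c\exp(-R\lambda_{\min}(Z'))$. Thus
$$\lambda_{\min}(Z')\ge cm/L^{10}\ge2\rho,$$
and $H_i\succeq\rho I$.

It follows that $H_i^{-1}\preceq2(H_i+\rho I)^{-1}\preceq2Z^{-1}$. Apply (10) to $\tilde H_i^{-1}$, and use (11) and (14). This gives $t_i\le CL^{10}$.

*Step 3: the bound on $w_i^2q_i$.* If $s_*=\gamma$, then $w_i\le1$ and there is nothing to prove. Otherwise, let $K\ge1/c_0$ be a large constant, and put $U=\{l\ne i:w_l>K\}$. By Lemma 3,
$$|U|\le d-cm+C(m/K+L)\le d-cm/2.$$
The subspace $E$ orthogonal to the rows in $U$ therefore has dimension $k\ge cm/2$. Let $\Pi_E$ be the projection onto it.

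Rows in $U$ have $|r_l|<c_0$, so (5) never moves them. For $j\notin U\cup\{i\}$, the space $E$ thus equals the $\mathcal F_j$-measurable space orthogonal to $\{a_l:l\ne i,j,\ w_l>K\}$. By (10), $\|\Pi_Ea_j\|^2\le CLk$. Together with (7), this gives
$$\operatorname{tr}(\Pi_EH_i\Pi_E)\le CLk\sum_{w_j\le K}w_j^2\le CkmL^2 .$$

By the Courant–Fischer theorem and (11), $\tilde H_i$ has at least $k/2$ eigenvalues below $CmL^2$. Let $E'$ be the span of all its eigenvectors below this threshold. This space is $\mathcal F_i$-measurable.

Under $p_i$, given $\bar a_i$, the variable $\|\Pi_{E'}a_i\|^2/\sigma^2$ is noncentral chi-squared with $\dim E'$ degrees of freedom. It falls below $\dim E'/2$ with probability at most $e^{-c\dim E'}$. By Proposition 1(a), w.h.p. $\|\Pi_{E'}a_i\|^2\ge cm$. Hence
$$t_i\ge\tfrac12a_i^T\tilde H_i^{-1}a_i\ge c/L^2,$$
and $w_i^2q_i\le1/t_i\le CL^2$. ∎

### Proof of Proposition 3

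Let $z=H^{-1}\sum_lw_lu_la_l$, so that $(Pu)_i=w_ia_i^Tz$. The Sherman–Morrison formula gives

$$
H^{-1}a_i=q_iH_i^{-1}a_i,\qquad z=z_i+b_iH_i^{-1}a_i,\qquad (Pu)_i=(1-q_i)u_i+w_iq_i\,a_i^Tz_i, \tag{15}
$$

where $b_i=w_iq_i(u_i-w_ia_i^Tz_i)$. All estimates below hold w.h.p. for all $i$. By Proposition 2,

$$w_iq_i\le CL,\qquad w_iq_i\le CL^2\min(w_i,1/w_i),\qquad\|H_i^{-1}a_i\|^2\le CL^{21}/m. \tag{16}$$

By (11), $\|\tilde z_i\|\le1+\|z_i\|$. Apply (10) to the rank-one forms defined by $\tilde z_i$ and $\tilde H_i^{-1}\tilde z_i$. This gives
$$|a_i^T\tilde z_i|\le C\sqrt L\,(1+\|z_i\|),\qquad|a_i^T\tilde H_i^{-1}\tilde z_i|\le\frac{CL^{12}}m(1+\|z_i\|).$$

Again by (11), removing the tildes changes the first expression by at most $C\sqrt{t_i}$. It changes the second by at most
$$C\sqrt{t_i}\,\big(\|H_i^{-1}\|+n^{-1/2}\|H_i^{-1}\|^{1/2}\|\tilde z_i\|\big).$$
Since $m\le n$,

$$|a_i^Tz_i|\le CL^5(1+\|z_i\|),\qquad|a_i^TH_i^{-1}z_i|\le\frac{CL^{16}}m(1+\|z_i\|). \tag{17}$$

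Consequently $|b_i|\le CL^7(1+\|z_i\|)$. By (15), (16) and $m\ge L^{36}$,
$$\|z-z_i\|\le CL^{17.5}m^{-1/2}(1+\|z_i\|)\le\tfrac12(1+\|z_i\|).$$
So $\|z_i\|\le1+2\|z\|$. Combining (15)–(17) now gives
$$|a_i^TH_i^{-1}z|\le\frac{CL^{28}}m(1+\|z\|).$$

Using the definition of $z$, and then (16) and (7),
$$\|z\|^2=\sum_iu_iw_iq_i\,a_i^TH_i^{-1}z\le CL^{31}(1+\|z\|).$$
Hence $\|z\|\le CL^{31}$. The last identity in (15), with (16) and (17), gives $|(Pu)_i|\le CL^{37}$. ∎

### Proof of Proposition 4

Let $U=\{i:s_i<s_*\}$, and split $u=u'+u''$ with supports in $U$ and $U^c$. Then $Pu=u'-(I-P)u'+Pu''$, so
$$\|Pu\|_\infty\le1+\sum_{i\in U}\sqrt{1-P_{ii}}+\sum_{i\notin U}\sqrt{P_{ii}} .$$

Partition the indices into $O(\log(e/\gamma))$ classes. One class is $\{i:s_i\ge1\}$. Each other class has the form $\{i:s\le s_i<s'\}$, with deterministic endpoints satisfying $s'\le2s$, and lies on one side of $s_*$.

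Consider a class $D$ with lower endpoint $s$. Use (4), Proposition 1 and $d\gamma\le ns_*^2$. If $s\ge s_*$, then
$$\mathbb E[1_{\mathcal E}|D|]\le Cns,\qquad\mathbb E\Big[1_{\mathcal E}\sum_{i\in D}P_{ii}\Big]=\mathbb E[1_{\mathcal E}|D\cap S|]\le\frac{Cns_*^2}s.$$
If $s<s_*$, then
$$\mathbb E[1_{\mathcal E}|D|]\le\frac{Cns_*^2}s,\qquad\mathbb E\Big[1_{\mathcal E}\sum_{i\in D}(1-P_{ii})\Big]=\mathbb E[1_{\mathcal E}|D\setminus S|]\le Cns.$$
By Cauchy–Schwarz, each class contributes at most $Cns_*=Cm$ in expectation. ∎

### Proof of Theorem 2

If $m\ge L^{36}$, use Proposition 3, and bound $\Lambda$ by $1+\sqrt n$ on its failure event.

If $m<L^{36}$, use Proposition 4. For $\gamma\ge n^{-3}$ it gives $CL^{37}$. For $\gamma<n^{-3}$ it gives a constant, because $m\le n\sqrt\gamma$. ∎

### Proof of Lemma 4

Let $\eta=\gamma^{1/10}$. We may assume $\eta\le c/n$, since the claim is otherwise trivial. Apply Proposition 1, and (13) with $k=1$. Outside a subset of $\mathcal E$ of probability at most $Cn\eta$, we have on $\mathcal E$
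$$s_i\ge\eta\quad(i\notin S),\qquad s_i\le\gamma/\eta\quad(i\in S),\qquad\|A_S^{-1}\|\le1/\eta .$$

At a centered point, every $\gamma+|r_i(x)|_\theta$ is within one percent of $s_i$. The algorithm therefore selects $B=S$.

Next, $\|x^B-x_\gamma\|\le\sqrt d\,\gamma/\eta^2$. Passing from $x_\gamma$ to $x^B$ thus changes each residual by at most $Cn\eta^8$. Outside $S$ we have $|r_i|\ge\theta_0\eta/2$, so these residuals keep their signs. Hence $|v_i-u_i|\le\gamma/\eta$ for $i\notin S$.

Since $A^T(v-u)=0$, it follows that $\|v_S-u_S\|\le Cn\eta^8$. For $i\in S$, the value $u_i$ is at distance at least $\theta_0\gamma/s_i\ge\theta_0\eta$ from the endpoints of $[\theta-1,\theta]$. So the test succeeds. ∎

### Proof of Theorem 1

Work on $\mathcal E$. The Hessian of $f_1$ is at most $A^TA$ everywhere. By Lemma 2, it is at least $cA^TA$ on the convex set $\{f_1\le f_1(0)\}$. Step 1 of Algorithm 1 is gradient descent in the metric $A^TA$. It stays in this set, and contracts the distance to $x_1$ by a factor $1-c$ per step. The initial distance is $\|Ax_1\|\le C\sqrt n$, so after $T$ steps the iterate is $1$-centered.

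By Lemma 1, the point tested in round $k$ is $e^{-k}$-centered. By Lemma 1 and Theorem 2, each round uses at most
$$T\cdot CL\cdot CL^{37}\le CL^{39}$$
linear systems in expectation on $\mathcal E$. The rounds $k\le20L$ therefore contribute at most $CL^{40}$.

Every round uses at most $C\sqrt n\,L^2$ systems. By Lemma 4, the probability that $\mathcal E$ holds and round $k$ is reached is at most $Cne^{-(k-1)/10}$. The rounds $k>20L$ thus contribute at most $CL^2/\sqrt n$.

This proves the bound on the expectation. The last claim follows from Markov's inequality and Lemma 2. ∎
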